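# The neighborhood size in multiscale texture synthesis: a sharp exponent for the critical Ising field

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the multiscale Gibbs sampler of Paget and Longstaff when the texture is the critical Ising field on $\mathbb Z^2$ and the local conditional laws are known exactly. We prove that the field decimated by a factor $b$ has a range of dependence of order $b^{8/7}$. Much smaller windows capture a vanishing part of the conditional mean of a pixel, while the mean error decays exponentially beyond this scale. For an image of radius $N$, it follows that neighborhoods of order $2^{l/7}\log N$ at grid level $l$, with polylogarithmically many sweeps per level, synthesize the central part of the image in total variation. The exponent $1/7$ cannot be lowered.

## 1 Introduction

Markov random fields have served as texture models since Cross and Jain (1983) [6]. Efros and Leung (1999) [11] replaced parametric fitting by a resampling of the observed pixels, and Levina and Bickel (2006) [15] justified such procedures for causal fields.

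A noncausal field is simulated with a Gibbs sampler, which forms large structures very slowly. Paget and Longstaff (1998) [20] therefore relax the image on decimated grids, from the coarsest to the finest. Truquet [24] combines their scheme with the bootstrap of [15]. He proves consistency of the single-scale sampler on a fixed window and compares joint laws under a Dobrushin condition. His simulations use the multiscale scheme, which he does not analyze. Two questions remain. Does this scheme really remove the long relaxation? And how large must the neighborhoods be on the coarse grids, where the Markov property is lost?

The critical Ising field is the natural test. It has structure at every scale, and its single-scale Glauber dynamics in a box of side $N$ has relaxation time at least $cN^{7/4}$ [16]. There is numerical evidence that related coarse-to-fine samplers avoid critical slowing down [4, 17, 2]. The rigorous results on decimation in [12, 13] concern quasilocality for a fixed transformation. Decay of conditional dependence is known qualitatively for monotone fields [22], under weak noise [25], and at all scales for Gaussian fields [23]. Planted Ising measures are also studied in [26].

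The closest result is due to Ding, Huang and Xia [7], following [9, 1]. They show that an independent Gaussian external field of small strength $\epsilon$ gives the critical model a correlation length of order $\epsilon^{-8/7}$. The pixels of a coarse grid act instead as sparse infinite fields, whose values are dependent and drawn from the model itself.

We answer both questions for the critical Ising field. A box of side $r$ contains $(r/b)^2$ pixels of the grid $b\mathbb Z^2$, with a common bias of order $r^{-1/8}$. This bias becomes detectable at $r=b^{8/7}$, and Theorem 1 shows that this is the true range of dependence, up to constants. Theorems 2 and 3 then determine the required neighborhood size up to a logarithm and bound the number of sweeps. We work with exact conditional laws and do not study their estimation from a finite sample.

Section 2 describes the algorithm and states Theorem 1. Section 3 contains the consistency results. The tools and the proofs occupy the last two sections.

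## 2 The multiscale algorithm

### 2.1 Principle

Let $X=\{X_t,\ t\in\mathbb Z^2\}$ have law $\mu$, the unique Gibbs measure of the nearest neighbor Ising model with spins $\pm1$, no external field and $\beta=\frac12\log(1+\sqrt2)$. Our notation is the following:

- $|t|$ is the supremum norm and $B(t,r)=\{s:|s-t|\le r\}$. The *border* of a box is its outermost layer of sites.
- $g(t)=\mathbb E X_0X_t$ and $\xi=\xi(b)=b^{8/7}$.
- $\|\nu-\nu'\|_A$ is the total variation distance between the marginals on $A$.
- $c$ and $C$ are positive absolute constants, which may change from line to line.

The image is $\Omega=B(0,N)$, with $N\ge3$. Put $L=\lfloor\log_2N\rfloor$, $G_l=2^l\mathbb Z^2$ for $l\le L$, and $G_{L+1}=\emptyset$. The parameters are a number of sweeps $k$ and neighborhood orders $o_0,\dots,o_L$.

**The algorithm.** For $l=L,L-1,\dots,0$:

1. Keep the values of $X^*$ on $G_{l+1}\cap\Omega$. Initialize $X^*$ in any way on $F_l=(G_l\setminus G_{l+1})\cap\Omega$.
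2. Sweep $F_l$ in raster order, $k$ times. At the site $t$, draw $X_t^*$ from the law under $\mu$ of $X_t$ given the current values on
$$\big(G_l\cap\Omega\cap B(t,2^lo_l)\big)\setminus\{t\}.$$

The initialization may depend on the coarser levels. The local annealing of [20] can therefore be included in step 1.

### 2.2 The range of dependence on a decimated grid

**Theorem 1** *The following bounds hold for all integers $b\ge2$ and all $r\ge1$.*

1. *Let $t\in\mathbb Z^2$. Let $\nu^\pm$ be the critical Ising measures on $B(t,r)$ with boundary condition $\pm$, whose spins on $b\mathbb Z^2\setminus\{t\}$ inside the box are fixed to those of $X$. Then*
$$\mathbb E\|\nu^+-\nu^-\|_{B(t,r/2)}\le Ce^{-cr/\xi},\qquad \mathbb E\big[\nu^+(\sigma_t)-\nu^-(\sigma_t)\big]\le Cr^{-1/8}e^{-cr/\xi}.\tag{2.1}$$
2. *Put $h_r=\mathbb E(X_0\mid X_x,\ x\in b\mathbb Z^2,\ 0<|x|\le r)$, and define $h_\infty$ in the same way. Then*
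$$cb^{-1/7}\le\mathbb E|h_\infty|\le Cb^{-1/7},$$
$$\mathbb E|h_r|\le Cb^{-1/7}(r/\xi)^{3/4},\qquad \mathbb E|h_\infty-h_r|\le Cb^{-1/7}e^{-cr/\xi}.$$

Thus the relative error $\mathbb E|h_\infty-h_r|/\mathbb E|h_\infty|$ tends to $1$ when $r/b^{8/7}\to0$, and to $0$ when $r/b^{8/7}\to\infty$. On a coarse grid, a pixel is predicted mainly by the pixels about $b^{1/7}$ grid steps away.

## 3 Consistency of the approach of Paget and Longstaff

Let $e_N$ be the total variation distance on $B(0,N/2)$ between the law of $X^*$ and $\mu$.

**Theorem 2** *For every $p>0$ there is a constant $C_p$ with the following property. If $N\ge C_p$, $k\ge(\log N)^{C_p}$ and*
$$o_l\ge C_p\,2^{l/7}\log N\qquad(0\le l\le L),$$
*then $e_N\le N^{-p}$, whatever the initializations.*

**Theorem 3** *There is $c>0$ with the following property. Suppose that $k\ge\log_2N$, and that $o_l\le c\,2^{l/7}$ for at least one level $l$ satisfying $2^{8l/7}\log N\le N/8$. Then $e_N\ge c$, whatever the initializations and the other neighborhood orders.*

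With the smallest parameters allowed by Theorem 2, the number of pixel values read is of order $\sum_lk\,o_l^2N^24^{-l}=N^2(\log N)^{O(1)}$. Counted in this way, the critical slowing down disappears up to logarithms. On the other hand, a fixed order such as $o=3$ or $4$, the values used in [24], is inconsistent on the complete pyramid.

If the kernels are replaced by possibly incompatible ones within uniform distance $\epsilon$, a step-by-step coupling increases $e_N$ by at most $C\epsilon kN^2$. We do not know whether the factor $\log N$ in the neighborhood order is necessary.

## 4 Some tools for the consistency: comparison results

We use freely the FKG and Griffiths–Ginibre inequalities, the stability of the FKG lattice condition under marginalization, and the Edwards–Sokal coupling. We also need five published results.

**(R1)** ([10]) We have $c|t|^{-1/4}\le g(t)\le C|t|^{-1/4}$ for $t\ne0$. The central spin of $B(0,r)$ with boundary condition $+$ has mean at most $Cr^{-1/8}$. There is $\kappa>0$ such that, for $R\ge2r\ge2$ and any boundary condition, the critical FK model crosses $B(0,R)\setminus B(0,r)$ with probability at most $\min\{1-c,C(r/R)^\kappa\}$.

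**(R2)** ([18]) In a ferromagnetic Ising model without field, $0\le\langle\sigma_{x_1}\cdots\sigma_{x_{2j}}\rangle\le\sum_{\text{pairings}}\prod\langle\sigma_x\sigma_y\rangle$.

**(R3)** ([8]) Consider a ferromagnetic Ising model on a finite graph. The difference between the means of a spin under the conditions $+$ and $-$ on a given set is maximal, over all external fields, when the field vanishes. Infinite fields are included by taking limits.

**(R4)** ([14]) Consider a positively associated bond percolation on $\mathbb Z^2$, invariant under the lattice symmetries. If a $10n\times2n$ rectangle is crossed the short way with probability at least $q>0$, then it is crossed the long way with probability at least $\psi(q)>0$. The function $\psi$ is universal.

**(R5)** ([21]) For a monotone Gibbs sampler started from the maximal configuration, deleting prescribed updates makes the final law stochastically larger. The symmetric statement holds for the minimal configuration.

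By (R1), for $b\ge1$,
$$\sum_{x\in b\mathbb Z^2,\ 0<|x|\le r}g(x)\le C(r/\xi)^{7/4}.\tag{4.1}$$

A *pinned measure* is a critical Ising measure on a finite set, all other spins being fixed. The fixed spins are its *pins*. We also allow $\mu$ conditioned on finitely many spins, which is a limit of such measures.

**Lemma 1**

1. *In a pinned measure, changing the pin at $s$ changes the probability of $\{\sigma_t=1\}$ by at most $g(t-s)$.*
2. *If $f$ is local and changes by at most $2a_x$ when the spin at $x$ is flipped, then $\operatorname{Var}f(X)\le\sum_{x,y}a_xa_yg(x-y)$.*

**Proof of Lemma 1** For point 1, regard the other pins as fields, and apply (R3) and Griffiths' inequality. Point 2 is an argument of Newman [19]. With $H=\sum a_xX_x$, both $H+f$ and $H-f$ are increasing, so their covariance is nonnegative. □

Let $A\subset\Lambda$ be finite sets, with some pins in $\Lambda$. Write $\nu^\pm$ for the corresponding measures with condition $\pm$ outside $\Lambda$. Let $Z(a,\tau)$ be the partition function with spins $a$ on $A$, spins $\tau$ outside $\Lambda$, and the given pins in $\Lambda\setminus A$. Set
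$$J(A,\Lambda)=\log\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}.$$
This number does not depend on the pins inside $A$.

**Lemma 2** *Write $J=J(A,\Lambda)$.*

1. *If two pinned measures have the same pins in $\Lambda$, the ratio of their marginals on $A$ lies in $[e^{-2J},e^{2J}]$. If they differ only by pins inside $A$, the same holds for their marginals outside $\Lambda$.*
2. *If $A\subset B(t,r)$, $B(t,R)\subset\Lambda$ and $R\ge2r\ge2$, then $J\le C(r/R)^\kappa$, whatever the pins.*
3. *If $A$ is a box, the density of $\nu^+$ with respect to $\nu^-$ on $A$ depends only on the border of $A$ and lies in $[e^{-J},e^J]$.*
4. *If $A=B(t,r)$ with $r\ge1$ an integer, and $A'=B(t,2r+1)\subset\Lambda$, then $J\le C\|\nu^+-\nu^-\|_{A'}$.*

**Proof of Lemma 2** The function $\log Z$ is supermodular. Hence $Z(a,\tau)=u(a)v(\tau)e^{I(a,\tau)}$, where $I$ is increasing, $I(a,-)=I(-,\tau)=0$ and $I(+,+)=J$. This and the Markov property give points 1 and 3.

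For point 2, contract $A$ to one spin. Add at this spin the field that makes its means under the two outer conditions opposite. These means are then $\pm\tanh(J/4)$. By (R3), $\tanh(J/4)$ is at most the corresponding mean without pins or field. The latter is the FK probability that $A$ is joined to $\Lambda^c$, so (R1) applies.

For point 4, let $\ell$ be the density on $A'$ given by point 3. Let $\nu_{\pm}$ be obtained from $\nu^-$ by setting all spins of $A$ to $\pm$. Summing over the spins of $A'\setminus A$ gives $e^J=\nu_+(\ell)/\nu_-(\ell)$. Points 1 and 2, applied in $B(t,2r)$, show that $\nu_\pm\le C\nu^-$ on the border of $A'$. Thus
$$|\nu_\pm(\ell)-1|\le C\nu^-(|\ell-1|)=2C\|\nu^+-\nu^-\|_{A'}.$$
Since $J\le C$ in any case, point 4 follows. □

In particular, for any pins, conditioning outside $B(t,2r)$ changes the probabilities in $B(t,r)$ by a bounded factor. We call this property *ratio mixing*.

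We next recall the disagreement representation of Aizenman, Harel and Peled [1]. Take two independent configurations $\sigma,\sigma'$, and mark each edge independently with probability $1-e^{-4\beta}$. An edge is *positive* if it is marked and $(\sigma,\sigma')=(1,-1)$ at both ends. Positive edges are increasing in $\sigma$, in $-\sigma'$ and in the marks, so they are positively associated. When $(\sigma,\sigma')$ has law $\nu^+\otimes\nu^-$, let $\mathcal C$ be the set of sites of $\Lambda$ joined to $\Lambda^c$ by positive edges.

**Lemma 3**

1. *There is a coupling of $\nu^+$ and $\nu^-$ whose disagreement set in $\Lambda$ is $\mathcal C$. Moreover, $\nu^+(\sigma_x)-\nu^-(\sigma_x)=2P(x\in\mathcal C)$.*
2. *If $\sigma,\sigma'$ have the same pins in $\Lambda$ and arbitrary conditions outside, a positive path joins $A$ to $\Lambda^c$ with probability at most $J(A,\Lambda)$.*

**Proof of Lemma 3** Condition on the set $\{\sigma\ne\sigma'\}$ and on the common values elsewhere. On this set, $\sigma$ is an Ising model at inverse temperature $2\beta$ without field, and the marks produce its FK clusters. The clusters containing no fixed spin have independent uniform signs. Exchanging $\sigma$ and $\sigma'$ on $\Lambda\setminus\mathcal C$ therefore preserves the law, which proves point 1.

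The probability in point 2 is largest when $(\sigma,\sigma')=(1,-1)$ on $A\cup\Lambda^c$. In that case, flipping the clusters that meet $A$ shows that the probability of no connection is $e^{-J(A,\Lambda)}$. □

The next lemma says that, in the absence of pins, any influence of the boundary shows in the mean of a spin. Crossing estimates for this disagreement percolation were obtained in [7]. We derive the one we need from (R4).

**Lemma 4** *Let $\rho\ge1$ be an integer, and suppose that $B(v,10\rho)\subset\Lambda$ contains no pin. Then for $x\in B(v,3\rho)$,*
$$\nu^+(\sigma_x)-\nu^-(\sigma_x)\ge c\rho^{-1/8}\|\nu^+-\nu^-\|_{B(v,3\rho)}.$$

**Proof of Lemma 4** First let both copies have law $\mu$. Let $\pi_r$ be the probability of a positive path from $0$ to distance $r$. Let $q_r$ be the probability of a positive crossing of $\{3r\le|u|\le5r\}$. Monotonicity, Lemma 3 and (R1) give $\pi_r\le Cr^{-1/8}$.

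If both copies have condition $+$ in a large box, the covariance of $\sigma_0$ and $\sigma_y$ is four times the probability of a positive path from $0$ to $y$. Take $|y|=20r$ and let the box grow. Such a path contains an arm at each end and a crossing of the annulus. Ratio mixing then yields
$$cr^{-1/4}\le g(y)\le C\pi_r^2q_r.$$
Hence $\pi_r\ge cr^{-1/8}$ and $q_r\ge c$. A crossing of the annulus crosses one of its four $10r\times2r$ rectangles the short way. By (R4) and FKG, all four rectangles are crossed the long way with probability at least $c$.

Let $E_x$ be the event that this happens around $v$ with $r=\rho$, and that a positive path joins $x$ to the border of $B(v,5\rho)$. By FKG, $P(E_x)\ge c\rho^{-1/8}$. By ratio mixing, this bound also holds under $\nu^+\otimes\nu^-$.

If $E_x$ occurs and $\mathcal C$ meets $B(v,3\rho)$, then $x\in\mathcal C$. Both events are increasing, so FKG and Lemma 3 conclude the proof. □

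For a multiple $\rho$ of $b\ge2$ and for $v\in\rho\mathbb Z^2$, define
$$\eta=(\rho/\xi)^{7/4}=(\rho/b)^2\rho^{-1/4},\qquad Q_v=B(v,2\rho+\lfloor b/2\rfloor),\qquad D_v=B(v,10\rho+\lfloor b/2\rfloor).$$
The following second moment computation is in the spirit of [5].

**Lemma 5** *Let $U$ be $D_v$ without its border, or this set with $Q_v$ removed. Under the Ising measure on $U$ with any boundary condition, the law of the spins on $b\mathbb Z^2\cap U$ is within total variation distance $C\eta^{1/2}$ of the uniform law.*

**Proof of Lemma 5** We may assume that $\eta$ is small. By Parseval's identity, the $\chi^2$ distance is $\sum_{A\neq\emptyset}\langle\sigma_A\rangle^2$, where $A\subset b\mathbb Z^2\cap U$ and $\sigma_A$ denotes the product of the spins. By Ginibre's inequality, this sum is largest for the condition $+$.

Contract $U^c$ to one vertex $*$. The sum then runs over the nonempty even subsets of $(b\mathbb Z^2\cap U)\cup\{*\}$, in a model without field. Let $s=\sum_{x\ne y}\langle\sigma_x\sigma_y\rangle^2$, over the ordered pairs of this set. By (R2) and the Cauchy–Schwarz inequality,
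$$\sum_{|A|=2j}\langle\sigma_A\rangle^2\le(2j-1)!!\,\frac{(s/2)^j}{j!}\le s^j.$$

Let $d_x\ge\lfloor b/2\rfloor$ be the distance from $x$ to $U^c$. Placing the condition $+$ around disjoint boxes centered at $x$ and $y$, we obtain from (R1)
$$\langle\sigma_x\sigma_*\rangle^2\le Cd_x^{-1/4},\qquad \langle\sigma_x\sigma_y\rangle^2\le C\big(d_x^{-1/2}+d_y^{-1/2}+|x-y|^{-1/2}\big).$$
Summation gives $s\le C(\eta+\eta^2)$. The $\chi^2$ distance is thus at most $C\eta$. □

Finally, let $F\subset b\mathbb Z^2$, $b\ge1$, be a finite set of free sites of a pinned measure. Let $P$ be one raster sweep of the Gibbs sampler for the *marginal* law on $F$. Define
$$\delta_F(k)=\sup\big(P^kf(+)-P^kf(-)\big),$$
where the supremum is over the pinned measures and the increasing $f$ with values in $[0,1]$. Since $P$ preserves increasing functions, $\delta_F$ is submultiplicative.

We always couple samplers by using the same uniform variable at each update. The next lemma combines (R3) and (R5) with the recursion of Lubetzky and Sly [16].

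**Lemma 6** *If $F$ lies in a square of side $r$, then $\delta_F(k)\le2^{-\lfloor k/T\rfloor}$ for some $T\le C(1+r/\xi)^C\log(2b)$.*

**Proof of Lemma 6** Suppose first that $F$ has diameter at most $c\xi$, with $c$ small. By Lemma 1 and (4.1), the influences on each site sum to at most $1/2$. Each sweep then halves the largest disagreement probability, and $\delta_F(k)\le|F|2^{-k}\le Cb^{2/7}2^{-k}$.

Now let $F$ lie in a rectangle of aspect ratio at most $3/2$, with longer side $x$. Let $F',F''$ be the parts of $F$ in the first and in the last two thirds of that side. The two new rectangles again have aspect ratio at most $3/2$.

The sets $F\setminus F'$ and $F\setminus F''$ are at distance at least $x/3$. Cover the first by boundedly many boxes of radius $\lfloor x/10\rfloor$ centered in it, and change its spins one box at a time. By Lemma 2, the conditional law on $F\setminus F''$ changes by a bounded factor. For $x<10$, the same holds because $|F|$ is bounded. Hence the exact resamplings $\Pi',\Pi''$ of $F',F''$ satisfy
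$$\operatorname{osc}(\Pi'\Pi''f)\le(1-c_0)\operatorname{osc}f$$
for an absolute constant $c_0\in(0,1)$.

Suppose that $\delta_{F'}(T),\delta_{F''}(T)\le c_0/8$. Let $P',P''$ consist of $T$ sweeps of $F',F''$ respectively. For increasing $f$ we have $|P'f-\Pi'f|\le(c_0/8)\operatorname{osc}f$, and likewise for $P''$. Therefore
$$\operatorname{osc}(P'P''f)\le(1-c_0/2)\operatorname{osc}f.$$
Choose $m$ with $(1-c_0/2)^m\le c_0/8$. The kernel $(P'P'')^m$ is obtained by deleting updates from $2mT$ sweeps of $F$. Thus (R5) gives $\delta_F(2mT)\le c_0/8$.

Starting from the square, $C\log(2+r/\xi)$ subdivisions lead to the first case. Submultiplicativity finishes the proof. □

## 5 Annex

### 5.1 Proof of Theorem 1, point 1

The pins determine the magnetization of a large box accurately, so the boundary cannot change it much. We show that every block reached by the boundary contributes to this change. To apply Lemma 4 to a block, we remove its pins, at a cost controlled by Lemma 5.

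**Step 1: notation.** For $x\in b\mathbb Z^2$, let $m_x$ be the conditional mean of $\sigma_x$ under $\mu$, given the spins outside the cell $B(x,\lfloor b/2\rfloor-1)$. It is increasing, and $|m_x|\le Cb^{-1/8}$. Given the spins outside all the cells, the $X_x$ are independent with means $m_x$, as in Besag's coding method [3]. Hence, for finite $I\subset b\mathbb Z^2$ and $x\ne y$,
$$\mathbb E\Big(\sum_{x\in I}(m_x-X_x)\Big)^2\le|I|,\qquad \mathbb E\,m_xm_y=g(x-y).\tag{5.1}$$

Let $\rho$ be a multiple of $b$, let $K\ge100$ be a multiple of $4$, and put $\Lambda=B(0,8K\rho)$. Pin $b\mathbb Z^2\cap\Lambda$ to $X$, and write $\nu_X^\pm$ for the two resulting measures. For $v\in\rho\mathbb Z^2$, set
$$M_v=\rho^{1/8}(b/\rho)^2\sum_{x\in b\mathbb Z^2\cap Q_v}m_x,\qquad V_v=\nu_X^+(M_v)-\nu_X^-(M_v),\qquad \gamma_v=\mathbb E\,J(B(v,\rho),\Lambda).$$
Then $V_v\ge0$, and $M_v$ depends only on the spins in $Q_v$. By (5.1) and (R1), $\mu(M_v^2)\le C$.

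**Step 2: the total change of magnetization.** Let $I$ be the set of pins in the boxes $Q_v$ with $|v|\le3K\rho$, and put $W=\sum_{x\in I}(m_x-\sigma_x)$. The two measures agree on the pins, and each pin lies in boundedly many boxes $Q_v$. Thus
$$\sum_{|v|\le3K\rho}V_v\le C\rho^{1/8}(b/\rho)^2\big(\nu_X^+(W)-\nu_X^-(W)\big).$$
The function $W$ depends only on $B(0,4K\rho)$. On this box, ratio mixing bounds $\nu_X^\pm$ by $C$ times the conditional law of $X$ given the pins. By (5.1), we get $\mathbb E\,\nu_X^\pm(|W|)\le C\mu(|W|)\le CK\rho/b$. Therefore
$$\sum_{|v|\le3K\rho}\mathbb EV_v\le CK\eta^{-1/2}.\tag{5.2}$$

**Step 3: removing the pins of one block.** We claim that, for $|v|\le3K\rho$,
$$\gamma_v\le C\,\mathbb EV_v+C\eta^{1/4}\sum_{u\in\rho\mathbb Z^2,\ |u-v|\le22\rho}\gamma_u.\tag{5.3}$$

Drop the index $v$ from $Q,D,M,V$, and condition on the pins in $\Lambda\setminus D$. They determine $\theta=J(D,\Lambda)\le C$. Let $\tilde\nu^\pm$ be the measures having only these pins, and write $\nu=\tilde\nu^-$. Let $\ell$ be the density of $\tilde\nu^+$ with respect to $\nu$ on $D$. By Lemma 2, $\ell$ depends only on the border of $D$, and
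$$c\le\ell\le C,\qquad |\ell-1|\le C\theta.$$

Let $\zeta$ be the vector of spins on $b\mathbb Z^2\cap D$, so that $\nu_X^\pm$ is $\tilde\nu^\pm$ conditioned on $\zeta$. Let $\mathcal Q$ be the $\sigma$-algebra of the spins in $Q$. We have
$$\nu\big|\nu(\ell\mid\zeta)-1\big|\le C\eta^{1/2}\theta,\qquad \nu\big|\nu(\ell\mid\mathcal Q,\zeta)-\nu(\ell\mid\mathcal Q)\big|\le C\eta^{1/2}\theta.\tag{5.4}$$
Indeed, the second left-hand side equals $\nu[(\ell-\nu(\ell\mid\mathcal Q))H]$ for some $H$ with $|H|\le1$, measurable with respect to $\mathcal Q$ and $\zeta$. Condition on $\mathcal Q$ and on the border of $D$, and replace the coordinates of $\zeta$ outside $Q$ by independent uniform signs. By Lemma 5, the expectation changes by at most $C\eta^{1/2}\theta$. After the replacement it is zero. The first bound is proved in the same way, without $Q$.

Regard $V$ and $\Theta=\|\nu_X^+-\nu_X^-\|_Q$ as functions of $\zeta$. By Bayes' formula,
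$$\Theta=\frac{\nu\big(|\nu(\ell\mid\mathcal Q,\zeta)-\nu(\ell\mid\zeta)|\ \big|\ \zeta\big)}{2\nu(\ell\mid\zeta)},\qquad V=\frac{\nu(\ell M\mid\zeta)}{\nu(\ell\mid\zeta)}-\nu(M\mid\zeta).$$
Ratio mixing gives $\nu(M^2)\le C$. Hence $\Theta\le C\theta$ and $\nu(V^2)\le C\theta^2$. By (5.4),
$$\nu(\Theta)\le C\|\tilde\nu^+-\tilde\nu^-\|_Q+C\eta^{1/2}\theta.$$

The measures $\tilde\nu^\pm$ have no pin in $D$, so $\tilde\nu^\pm(m_x)=\tilde\nu^\pm(\sigma_x)$ for $x\in b\mathbb Z^2\cap Q$. Summing Lemma 4 over these sites gives
$$c\|\tilde\nu^+-\tilde\nu^-\|_Q\le\nu(\ell M)-\nu(M)=\nu\big[\nu(\ell\mid\zeta)V\big]+\nu\big[(\nu(\ell\mid\zeta)-1)M\big].$$
By (5.4) and $|\ell-1|\le C\theta$, the $L^2(\nu)$ norm of $\nu(\ell\mid\zeta)-1$ is at most $C\eta^{1/4}\theta$. We conclude that
$$\nu(\Theta)\le C\nu(V)+C\eta^{1/4}\theta.$$

The true conditional law of $\zeta$ and its law under $\nu$ are both mixtures over the border of $D$. By Lemma 5, they are within distance $C\eta^{1/2}$. Passing from $\nu$ to the true law increases the mean of $\Theta$ by at most $C\eta^{1/2}\theta$. By the Cauchy–Schwarz inequality, it decreases the mean of $V\ge0$ by at most $C\eta^{1/4}\nu(V^2)^{1/2}$. Averaging over the outer pins, we obtain
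$$\mathbb E\Theta\le C\,\mathbb EV+C\eta^{1/4}\mathbb E\theta.$$

Lemma 2 gives $\gamma_v\le C\mathbb E\Theta$. Lemmas 2 and 3 give
$$\theta\le C\|\nu_X^+-\nu_X^-\|_{B(v,22\rho)}\le C\sum_{|u-v|\le22\rho}J(B(u,\rho),\Lambda).$$
This proves (5.3).

**Step 4: decay at one scale.** Put $\Gamma_j=\sum_{|v|=j\rho}\gamma_v$. Multiply (5.3) by $2^{-(|v|/\rho-2K)_+}$ and sum over $|v|\le3K\rho$. If $\eta$ is below an absolute constant $\eta_0\le1$, the last term is absorbed in the left-hand side, except for the rings $3K<j\le3K+22$. These rings contribute at most $CK2^{-K}$, because $\gamma_u\le C$.

Let $\varepsilon=\eta_0^{4/7}$. If $\varepsilon\xi\ge b$, choose $\rho=b\lfloor\varepsilon\xi/b\rfloor$. Then $c\le\eta\le\eta_0$, and (5.2) yields
$$\sum_{j\le2K}\Gamma_j\le CK.\tag{5.5}$$

For the finitely many remaining $b$, choose $\rho=b$. Under a monotone coupling, the Gibbs equations show that the differences $\nu_X^+(\sigma_y)-\nu_X^-(\sigma_y)$ at adjacent free sites are comparable. The free sites of $Q_v$ are connected, and $m_v$ is strictly increasing in each spin adjacent to its cell. Hence $\Theta\le CV$ and $\gamma_v\le C\mathbb EV_v$, so (5.5) again follows from (5.2). In both cases, $\rho\le\xi$.

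By (5.5), some $j\in[3K/2,2K]$ satisfies $\Gamma_j\le C$. The border of $B(0,j\rho)$ is covered by the boxes $B(v,\rho)$ with $|v|=j\rho$. In the coupling of Lemma 3, the mean number of these boxes containing a disagreement is at most $\Gamma_j$.

Pass from one border configuration to the other, one box at a time. By Lemma 2, each change moves the conditional law on $B(0,K\rho)$ by at most $CK^{-\kappa}$. Thus
$$\mathbb E\|\nu_X^+-\nu_X^-\|_{B(0,K\rho)}\le CK^{-\kappa}.$$

Put $s=K\rho/4$ and $p_u=J(B(u,s),B(u,32s))$ for $u\in s\mathbb Z^2$. Lemma 2, translation invariance and ratio mixing for $\mu$ give
$$\mathbb E\big(p_u\mid X_y,\ y\notin B(u,64s)\big)\le CK^{-\kappa}.\tag{5.6}$$

**Step 5: exponential decay.** Take now $\Lambda=B(t,r)$ and the measures of Theorem 1, with $r\ge600s$. Suppose that $\mathcal C$ meets $B(t,r/2)$. Then a positive path crosses $\{5r/8\le|y-t|\le7r/8\}$.

Project this crossing on $s\mathbb Z^2$ and erase its loops. We obtain a self-avoiding path of $m=\lfloor r/(5s)\rfloor$ sites $u$, with diagonal steps allowed. For each of them, $B(u,64s+1)\subset\Lambda\setminus\{t\}$, and a positive path joins $B(u,s)$ to the complement of $B(u,32s)$.

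There are at most $Cm^28^m$ such coarse paths. In each, fix at least $cm$ sites whose boxes $B(u,64s+1)$ are disjoint. By Lemma 3 and the Markov property, the probability of the corresponding crossings, given the pins, is at most $\prod p_u$. By (5.6), this product has mean at most $(CK^{-\kappa})^{cm}$.

Now fix $K$ large enough. Since $s\le C\xi$, the first bound of (2.1) follows. It is trivial for $r<600s$.

For the second bound, condition on the border of $B(t,r/2)$. By (R3) and (R1), the conditional mean of $\sigma_t$ has oscillation at most $Cr^{-1/8}$. It remains to multiply by the first bound. □

### 5.2 Proof of Theorem 1, point 2

Let $r\le\xi$. By Lemma 1, the centered function $h_r$ satisfies the variance bound with $a_x=g(x)$. By (4.1), the matrix $g(x-y)$ on $b\mathbb Z^2\cap B(0,\xi)$ has bounded row sums. Therefore
$$\mathbb Eh_r^2\le C\sum_{x\in b\mathbb Z^2,\ 0<|x|\le r}g(x)^2\le C\frac{r^{3/2}}{b^2}=Cb^{-2/7}(r/\xi)^{3/2}.$$

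For every $r$, both $h_r$ and $h_\infty$ lie between $\nu^-(\sigma_0)$ and $\nu^+(\sigma_0)$. For $r\ge\xi$, (2.1) thus gives $\mathbb E|h_\infty-h_r|\le Cb^{-1/7}e^{-cr/\xi}$. Taking $r=\xi$ yields $\mathbb E|h_\infty|\le Cb^{-1/7}$. Since $\mathbb E|h_r|\le\mathbb E|h_\infty|$, both upper bounds involving $h_r$ extend to all $r$.

For the lower bound, let $S$ be the sum of the $X_x$ over $x\in b\mathbb Z^2$ with $0<|x|\le\xi$. Put $\omega^2=\mathbb ES^2$. By (R1) and (4.1), $\mathbb EX_0S\ge c$ and $\omega\le Cb^{1/7}$. By (R2),
$$0\le\mathbb EX_0S^{2j+1}\le(2j+1)!!\,\omega^{2j}\,\mathbb EX_0S.$$
Expanding the sine, we obtain
$$\mathbb E|h_\infty|\ge\mathbb E\big[X_0\sin(S/\omega)\big]\ge(2-e^{1/2})\frac{\mathbb EX_0S}{\omega}\ge cb^{-1/7}.\qquad\square$$

### 5.3 Proof of Theorem 2

Put $r_l=\lceil A\,2^{8l/7}\log N\rceil$, where $A$ is large in terms of $p$. For $C_p$ large we have $2^lo_l\ge8r_l$ and $r_{l+1}\ge2r_l$. Moreover, Lemma 6 gives $\delta_F(k)\le N^{-p-3}$ for every $F\subset G_l$ lying in a square of side $8r_l$.

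Let $l_*\le L$ be the first level with $r_l>N/4$. Set $N_l=N$ for $l\ge l_*$, and $N_l=N_{l+1}-r_l$ for $l<l_*$. Then $N_0\ge N/2$. Let $d_l$ be the total variation distance between the law of $X^*$ and $\mu$ on $G_l\cap B(0,N_l)$, with $d_{L+1}=0$.

If $l\ge l_*$, each neighborhood contains the whole grid $G_l\cap\Omega$. The algorithm is then the exact Gibbs sampler on $F_l$ given the coarser level. It lies between the two extreme chains, as does a stationary copy. Hence $d_l\le d_{l+1}+|F_l|N^{-p-3}$.

Let $l<l_*$. Couple $X^*$ and $X$ so that they agree on $G_{l+1}\cap B(0,N_{l+1})$ with probability $1-d_{l+1}$. Run a second chain on $F_l$, started from $X$, whose neighborhood is the whole grid $G_l\cap\Omega$. This chain preserves the law $\mu$ on that grid.

Fix $t\in F_l\cap B(0,N_l)$ and put $\Lambda=B(t,r_l)$. Let $\nu^\pm$ be the measures of Theorem 1 with $b=2^{l+1}$. Let $Y^\pm$ be the Gibbs samplers of their marginals on $F_l\cap\Lambda$, started from $\pm$.

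The neighborhood of each site of $F_l\cap\Lambda$ contains all the other sites of $G_l\cap\Lambda$. Its kernel is therefore an average, over the conditions outside $\Lambda$, of kernels lying between those of $Y^-$ and $Y^+$. When the coarse levels agree, induction on the updates shows that both the algorithm and the second chain stay between $Y^-$ and $Y^+$. By (2.1),
$$P(Y_t^+\ne Y_t^-)\le2N^{-p-3}+\tfrac12\mathbb E\big[\nu^+(\sigma_t)-\nu^-(\sigma_t)\big]\le2N^{-p-3}+CN^{-cA}.$$

For $A$ large, a union bound over $t$ gives $d_l\le d_{l+1}+CN^{-p-1}$. Summing over the levels, we get $e_N\le d_0\le N^{-p}$. □

### 5.4 Proof of Theorem 3

Put $b=2^l$, $w=bo_l$ and $n=(\xi/b)^2=\xi^{1/4}$. The box $B=B(0,2\xi)$ is contained in $B(0,N/4)$. Let $S$ and $S'$ be the sums of the spins on $F_l\cap B$ and on $G_{l+1}\cap B$. Each has between $cn$ and $Cn$ terms.

Under $\mu$, (R1), (4.1) and (R2) give $\mathbb ESS'\ge cn$ and $\mathbb ES^4+\mathbb ES'^4\le Cn^2$. Take $\lambda=\lambda_0n^{-1/2}$, with $\lambda_0$ a small absolute constant. Taylor's formula yields
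$$\mathbb E\big[\sin(\lambda S)\sin(\lambda S')\big]\ge c\lambda_0^2-C\lambda_0^4\ge c_1>0.\tag{5.7}$$
We show that the algorithm misses this correlation.

On $G_l\cap\Omega$, define the symmetric matrix $A_{ts}=g(t-s)\mathbf 1_{0<|t-s|\le w}$. By Lemma 1, $A_{ts}$ bounds the influence of $s$ on the kernel at $t$. By (4.1), the row sums of $A$ are at most $\alpha=C(w/\xi)^{7/4}$. We may assume that $\alpha\le1/2$.

Compare level $l$ with a modified run, in which the initial values on $F_l$ and the coarse pixels outside $B(0,N/2)$ are all set to $+$. By induction on $j$, from the end of sweep $j$ onwards, a site at distance more than $jw$ from those coarse pixels disagrees with probability at most $\alpha^j$. We may take $j=\lceil\log_2N\rceil$ for the sites of $B$, since $k\ge j$ and $w\le cN/\log N$. The two runs thus differ on $B$ with probability at most $Cn\alpha^j\le C\alpha$.

Let $f(z)$ be the mean of $\sin(\lambda S)$ after the modified run, when the coarse pixels in $B(0,N/2)$ are $z$. Flip one pixel $z_x$. By induction on the updates, the disagreement probability at $t\in F_l$ never exceeds $H_{tx}$, where $H=\sum_{j\ge1}A^j$. This matrix is symmetric, with row sums at most $2\alpha$. Lemma 1 therefore applies to $f$ with
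$$a_x=\lambda\sum_{t\in F_l\cap B}H_{tx},\qquad \max_xa_x\le2\alpha\lambda,\qquad \sum_xa_x\le C\alpha\lambda n.$$
We treat the pairs with $|x-y|\le\xi$ by (4.1), and the other pairs by (R1). This gives
$$\operatorname{Var}f(X)\le C\max_xa_x\sum_xa_x+C\xi^{-1/4}\Big(\sum_xa_x\Big)^2\le C\alpha^2.$$

Since $\sin(\lambda S')$ is centered under $\mu$, it follows that $|\mathbb E[f(X)\sin(\lambda S')]|\le C\alpha$. The law of the coarse pixels of $X^*$ in $B(0,N/2)$ is within distance $e_N$ of $\mu$. Hence the mean of $\sin(\lambda S)\sin(\lambda S')$ for the output $X^*$ is at most $C\alpha+2e_N$.

By (5.7), this mean is also at least $c_1-2e_N$. If the constant in Theorem 3 is small enough, then $C\alpha\le c_1/2$, and so $e_N\ge c_1/8$. □
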